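# Truncated LP-SparseMAP: A Tight Logarithmic Law for the Gradients of Structured Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured hidden layers such as LP-SparseMAP are defined by an optimization problem, but computed by a solver that is stopped early. Their Jacobian jumps whenever the active set changes, so an accurate output need not give an accurate gradient. Known guarantees depend on condition numbers or on identifying the active set. In this paper, we determine the gradient accuracy attainable without either, when the scores carry Gaussian noise. On factor graphs of bounded arity and degree, solver accuracy $\varepsilon$ implies a squared Jacobian error of $O(1/\log(1/\varepsilon))$ per variable, whatever the size of the graph. When the dual variables have bounded mean square, $T$ rounds of the LP-SparseMAP forward and backward passes therefore give error $O(1/\log T)$, and so does unrolling. We prove a matching lower bound for all $T$-round message-passing methods, using ternary logic factors and polylogarithmic dual variables. On these instances the output converges polynomially, while its gradient converges only logarithmically. For pairwise factors, we give a backward pass with a polynomial rate.

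## 1 Introduction

SparseMAP (Niculae et al., 2018) turns a combinatorial problem into a differentiable layer by quadratic regularization. LP-SparseMAP (Niculae and Martins, 2020) extends it to arbitrary factor graphs. Its forward pass is ADMM, and its backward pass is a power iteration built from the active sets of the individual factors.

This backward pass is known to be correct when both passes are run to convergence. In practice both are truncated: the latent-structure experiments of Niculae and Martins use 10 forward and 100 backward iterations. On a large graph, a fixed budget leaves some active sets wrong, and the power iteration need not have a useful spectral gap. This raises the question of whether the vector that is backpropagated is close to the gradient of the layer.

We answer it in mean square, for arbitrary scores perturbed by Gaussian noise.

- We prove a **logarithmic law** for the backward pass at an inexact solution. It holds for every factor graph and, with high probability, for all solvers at once (Proposition 1).
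- We deduce a **size-independent rate** of $O(1/\log T)$ for the LP-SparseMAP algorithms (Proposition 2).
- We prove a **reverse Poincaré inequality**: any firmly nonexpansive map that approximates the layer also approximates its Jacobian. This covers unrolled ADMM (Proposition 3).
- We show that the rate is **optimal among all local methods**, even those that know the graph and have unlimited computation (Proposition 4).
- We show that the obstruction begins at **arity three**, by giving a polynomial rate for pairwise factors (Proposition 5).

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Projectors are orthogonal. A map $g$ is *firmly nonexpansive* if
$$\|g(x)-g(x')\|^2\le\langle g(x)-g(x'),x-x'\rangle\quad\text{for all }x,x'.$$
Every proximal map of a closed proper convex function has this property.

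### 2.2 The LP-SparseMAP layer

There are $d$ binary variables, and variable $i$ belongs to $\deg(i)\ge1$ factors. Factor $f$ covers $d_f$ variables. It allows a nonempty set $\mathcal Y_f\subseteq\{0,1\}^{d_f}$ of configurations, with fixed potentials $\theta_f(y)$. It is *hard* if $\theta_f=0$. A family of factor graphs is *bounded* if its arities and degrees are bounded.

The matrix $C$ copies variables to factors: $(C\mu)_{f,i}=\mu_i/\sqrt{\deg(i)}$. Thus $C^\top C=I$. With $m_y=(y_i/\sqrt{\deg(i)})_{i\in f}$, define
$$h_f(u_f)=\min\Big\{-\sum_y p_y\theta_f(y):\ p\text{ a distribution on }\mathcal Y_f,\ \sum_y p_ym_y=u_f\Big\},$$
and $h(u)=\sum_f h_f(u_f)$. We assume that the local polytope $\{\mu:h(C\mu)<\infty\}$ is nonempty. The layer maps variable scores $\eta\in\mathbb R^d$ to
$$\mu(\eta)=\arg\min_\mu\ \tfrac12\|\mu-\eta\|^2+h(C\mu).\tag{1}$$
It is piecewise affine, and its Jacobian $J=J(\eta)$ is a projector almost everywhere.

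Since $h$ is polyhedral, there is a *multiplier* $s\in\partial h(C\mu(\eta))$ with $C^\top s=\eta-\mu(\eta)$. Let $s^\star$ be the one of least norm.

### 2.3 Truncated passes

**Forward pass.** Fix a step size $\gamma>0$ and a starting point $\mu^0\in[0,1]^d$, and set $\lambda^0=0$. Up to the sign convention for $\lambda$, the algorithm of Niculae and Martins is
$$\begin{aligned}
u^t&=\arg\min_u\ h(u)+\tfrac12\|u\|^2-\langle C\eta+\lambda^{t-1},u\rangle+\tfrac\gamma2\|u-C\mu^{t-1}\|^2,\\
\mu^t&=C^\top u^t,\qquad \lambda^t=\lambda^{t-1}+\gamma(C\mu^t-u^t).
\end{aligned}\tag{2}$$
The first line splits into one SparseMAP problem per factor, which we assume is solved exactly. Its optimality condition is
$$s^t:=C\eta-u^t+\lambda^t+\gamma C(\mu^{t-1}-\mu^t)\in\partial h(u^t).\tag{3}$$

**Backward pass.** A *state* consists of a point $u$, a subgradient $s\in\partial h(u)$, and, for each factor, the support $S_f$ of a distribution attaining $h_f(u_f)$. Every ADMM iteration produces a state. A state is *exact* if $u=C\mu(\eta)$ and $s$ is a multiplier.

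Let $P_f$ project onto $\operatorname{span}\{m_y-m_{y'}:y,y'\in S_f\}$. This is the local SparseMAP Jacobian. Set
$$P=\operatorname{bdiag}(P_f),\qquad M=C^\top PC.$$
The backward pass multiplies its input by $M$ repeatedly. Stopped after $K$ iterations, it uses $M^K$ in place of $J$.

**Patterns.** The *pattern* of a state is the triple $(P,(I-P)u,Ps)$. It depends only on the supports (App. A). We fix a set $\mathcal P$ of $N$ patterns that contains the pattern of an exact state for every $\eta$, and we consider states with patterns in $\mathcal P$.

Taking all patterns gives $\log N\le\sum_f d_f(d_f+1)$, which is $O(d)$ on bounded graphs. Large factors can contribute much less. A hard factor whose polytope has $F$ facets contributes at most $F\log2$, provided its solver reports the whole face containing $u_f$. For XOR, BUDGET and matching factors, $F=O(d_f)$.

### 2.4 Error model

As in smoothed analysis (Spielman and Teng, 2004), we take
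$$\eta\sim\mathcal N(\bar\eta,\sigma^2I),\qquad \bar\eta\text{ arbitrary},\quad 0<\sigma\le1.$$
Without noise, every coordinate could lie arbitrarily close to a kink.

We measure an estimate $\hat J$ by $\frac1d\mathbb E\|\hat J-J\|_F^2$. This is the mean squared error of backpropagating an independent, uniformly random unit vector.

The speed of ADMM is governed by the *dual size* $R$, defined by
$$R^2=1+\mathbb E\|s^\star\|^2/d.$$
For example, $R=O(1)$ on bounded graphs with bounded potentials and mean scores, if every factor allows all configurations. In that case each $h_f$ is a Lipschitz function plus the indicator of a box. The box multipliers at variable $i$ share a sign, so each is $O(1+|\eta_i|)$.

## 3 Accuracy of truncated gradients

### 3.1 Backward pass at an inexact state

For a state with output $\hat\mu=C^\top u$, define the primal and dual residuals
$$r_p=\|u-C\hat\mu\|,\qquad r_d=\|\eta-\hat\mu-C^\top s\|,$$
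and the total inaccuracy
$$\rho_K=\|\hat\mu-\mu(\eta)\|+r_d+\sqrt K\,r_p+\|s\|/\sqrt K.$$

**Proposition 1.** *Fix $K\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every state with $\rho_K\le\varepsilon\sigma\sqrt d$ satisfies*
$$\|M^K-J\|_F^2\le\frac{d+4\log N+2\log(1/\delta)}{\log(1+\varepsilon^{-2})}.$$
*If a solver returns states with $\mathbb E\rho_K^2\le\varepsilon^2\sigma^2d$, then*
$$\mathbb E\|M^K-J\|_F^2\le\frac{d+4\log N}{\log(1+\varepsilon^{-2})}.$$

The proof has two steps. First, the solver's output is nearly an affine function of $\eta$ with linear part $M^K$. Second, affine functions from a short list can nearly agree at a random point only if their linear parts are close.

**Lemma 1.** *There is a vector $c_K$, depending only on $K$ and the pattern, such that*
$$\|M^K\eta+c_K-\hat\mu\|\le r_d+\sqrt K\,r_p+\|s\|/\sqrt K.$$

*Proof.* Let $B=(I-P)C$, so that $M=I-B^\top B$ and $\|B\|\le1$. Write $u^\circ=(I-P)u$ and $s^\circ=Ps$. Then
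$$B\hat\mu=u^\circ-e_p,\qquad \eta-\hat\mu=C^\top s^\circ+B^\top s+e_d,$$
where $\|e_p\|\le r_p$ and $\|e_d\|=r_d$. The matrix $H=\sum_{j=0}^{K-1}M^jB^\top$ satisfies $HB=I-M^K$. Therefore
$$\begin{aligned}
M^K\eta-\hat\mu&=M^K(\eta-\hat\mu)-HB\hat\mu\\
&=(M^KC^\top s^\circ-Hu^\circ)+M^Ke_d+He_p+M^KB^\top s.
\end{aligned}$$
Take $c_K=Hu^\circ-M^KC^\top s^\circ$. If $x\in(0,1]$ is a singular value of $B$, the corresponding singular values of $H$ and $M^KB^\top$ are
$$\frac{1-(1-x^2)^K}{x}\le\min(Kx,1/x)\le\sqrt K,\qquad x(1-x^2)^K\le\frac1{\sqrt K}.\qquad\square$$

Letting $K\to\infty$ at an exact state gives, almost everywhere,
$$\mu(\eta)=J(\eta)\eta+c(\eta),\quad\text{where }(J,c)\text{ takes at most }N\text{ values}\tag{4}$$
(see App. A).

**Lemma 2.** *Let $\mathcal A$ be a finite set of pairs $(A,c)$ with $\|A\|\le1$. For $\tau>0$, set*
$$W=\max_{(A,c)\in\mathcal A}\Big[\|A\|_F^2\log(1+\sigma^2/\tau^2)-\|A\eta+c\|^2/\tau^2\Big].$$
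*Then $\mathbb EW\le2\log|\mathcal A|$, and $W\le2\log(|\mathcal A|/\delta)$ with probability at least $1-\delta$.*

*Proof.* For a standard normal $Z$, $a\in[0,1]$ and $b\in\mathbb R$, a Gaussian integral and Bernoulli's inequality give
$$\mathbb Ee^{-(\sigma aZ+b)^2/(2\tau^2)}\le(1+a^2\sigma^2/\tau^2)^{-1/2}\le(1+\sigma^2/\tau^2)^{-a^2/2}.$$
Multiply over the singular directions of $A$ and sum over $\mathcal A$ to obtain $\mathbb Ee^{W/2}\le|\mathcal A|$. Now apply the inequalities of Jensen and Markov. $\square$

*Proof of Proposition 1.* There are at most $N^2$ pairs $(M^K-J,\ c_K-c)$. Their linear parts have norm at most one, because $0\preceq M^K,J\preceq I$. By Lemma 1 and (4), the pair belonging to a given state and to $\eta$ satisfies
$$\|(M^K-J)\eta+c_K-c\|\le\rho_K.$$
Apply Lemma 2 with $\tau=\varepsilon\sigma$. $\square$

### 3.2 Rate for the LP-SparseMAP algorithms

Let $M_T$ be the matrix $M$ at the $T$-th ADMM state.

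**Proposition 2.** *There is $c_\gamma\ge1$, depending only on $\gamma$, such that for every factor graph and $1\le K\le\sqrt T$,*
$$\mathbb E\|M_T^K-J\|_F^2\le\frac{d+4\log N}{\log\big(1+K\sigma^2/(c_\gamma R^2)\big)}.$$
*On bounded graphs, for all $T\ge1$ and $1\le K\le\infty$,*
$$\frac1d\,\mathbb E\|M_T^K-J\|_F^2=O\left(\frac1{\log\big(1+\min(K,\sqrt T)\,\sigma^2/R^2\big)}\right),$$
*with a constant depending only on $\gamma$ and the bounds on arity and degree.*

The proof is in App. B. The case $K=\infty$ is exact implicit differentiation at the inexact state.

### 3.3 Unrolling and other approximations

Closeness of two functions usually says nothing about their derivatives. Here it does, as long as the approximation is firmly nonexpansive.

**Proposition 3.** *Let $g:\mathbb R^d\to\mathbb R^d$ be firmly nonexpansive, with $\mathbb E\|g(\eta)-\mu(\eta)\|^2\le\varepsilon^2\sigma^2d$ for some $\varepsilon\in(0,1]$. Then*
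$$\mathbb E\|\nabla g-J\|_F^2\le\frac{5d+8\log N}{\log(1+1/\varepsilon)}.$$

The proof (App. C) applies whenever $\mu$ is the proximal map of a polyhedral function and has at most $N$ affine pieces. In particular, it covers projection onto any polyhedron defined by $F$ inequalities, with $N=2^F$ and no condition on the coefficients.

The complexity of $g$ is unrestricted. It may be a barrier or entropic smoothing of (1), or exact SparseMAP over the intractable marginal polytope. The same result also handles unrolling.

**Corollary 3.1.** *The averaged iterate $g_T=\frac1T\sum_{t=1}^T\mu^t$ is firmly nonexpansive in $\eta$, and*
$$\mathbb E\|g_T-\mu\|^2\le c_\gamma R^2d/T.$$
*Hence, on bounded graphs, $\frac1d\mathbb E\|\nabla g_T-J\|_F^2=O\big(1/\log(1+T\sigma^2/R^2)\big)$.*

## 4 Optimality among local methods

Call two variables adjacent if they share a factor. An estimator $\hat J$ is *$T$-local* if its $i$-th row depends on $\eta$ only through the scores within distance $T$ of variable $i$. It may be randomized, and may depend arbitrarily on the whole factor graph, on $\bar\eta$ and on $\sigma$.

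Any $T$-round message-passing method is $T$-local. In particular, $\nabla g_T$ is $T$-local and $M_T^K$ is $(T+K)$-local.

### 4.1 Ternary logic factors

**Proposition 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large $T$, there are a factor graph and mean scores with the following properties at $\sigma=1$.*

1. *Every factor is an XOR or AtMostOne constraint on at most three possibly negated variables, and all degrees are at most six.*
2. *The dual size satisfies $R^2=O(\log^5T)$.*
3. *Every $T$-local estimator satisfies $\frac1d\mathbb E\|\hat J-J\|_F^2\ge c/\log T$.*

The proof is in App. D. It builds a cell of $O(\log T)$ variables whose response is a staircase, with steps of width $O(T^{-2})$. Many cells then share one variable, which averages their noise. Distant scores move this variable very little, but enough to move a cell between the flat and sloped parts of its staircase.

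Combining Propositions 2 and 4 gives the minimax rate.

**Corollary 4.1.** *Let $\log^3T\le R_T\le T^{1/5}$. Over instances with arity at most three, degree at most six, $\sigma=1$ and $R\le R_T$,*
$$\inf_{\hat J\ T\text{-local}}\ \sup_{\text{instances}}\ \frac1d\,\mathbb E\|\hat J-J\|_F^2=\Theta\Big(\frac1{\log T}\Big).$$
*LP-SparseMAP with $\lfloor T/2\rfloor$ forward and $\lfloor T/2\rfloor$ backward iterations attains this rate.*

On the instances of Proposition 4, the output $g_T$ has squared error $O(T^{-1}\log^5T)$ per variable. ADMM meets the hypotheses of Propositions 1 and 3 there with $\varepsilon=T^{-\Omega(1)}$, so the logarithmic dependence on $\varepsilon$ is tight in both.

The obstruction persists when $R=O(1)$. Padding the graph with $d\log^5T$ isolated, unconstrained variables makes $R$ bounded and leaves an error of $\Omega(1/\log^6T)$.

### 4.2 Pairwise factors

**Proposition 5.** *On graphs of bounded degree and arity at most two, there is a $2T$-local estimator with*
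$$\frac1d\,\mathbb E\|\hat J-J\|_F^2=O\Big(\big(R^2/(\sigma^2T)\big)^{1/5}\Big).$$

The estimator links adjacent variables whose values in $g_T$ are nearly equal or nearly complementary. It then averages, with signs, over each small connected component that is free to move. Details are in App. E.

## 5 Related work

**Differentiable optimization.** Implicit differentiation of quadratic programs (Amos and Kolter, 2017) is derived at exact solutions. For smooth, well-conditioned problems, the implicit Jacobian error is at most proportional to the solver error (Grazzi et al., 2020; Blondel et al., 2022). Mehmood et al. (2026) analyze unrolling in the smooth setting.

For nonsmooth problems, Bertrand et al. (2022) obtain rates after support identification. Bolte et al. (2022) prove that unrolled derivatives converge for contractive iterations. The closest quantitative result is that of Grazzi et al. (2024). Their bounds involve a contraction factor and the inverse radius of a neighborhood in which no new piece becomes active. These results give fast convergence on a fixed instance. To our knowledge, no earlier bound is uniform over problem size and active-set geometry.

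**Locality.** Rebeschini and Tatikonda (2019) and Fuentes Valenzuela et al. (2024) study local computation of solutions and sensitivities, with rates that depend on spectral quantities. The determinant argument in App. B.2 is due to Lück (1994), who used it to approximate kernel dimensions of integer matrices. Proposition 2 can be read as an analogue in which the active constraints are themselves unknown.

**Techniques.** The projector form of the Jacobian is standard (e.g., Tibshirani and Taylor, 2012). Our ADMM estimates follow He and Yuan (2015). Proposition 3 quantifies the principle that weak convergence to extreme points is strong (Visintin, 1984). The lower bound uses the iterated tent maps of Yarotsky (2017), in the spirit of the polyhedral approximations of Ben-Tal and Nemirovski (2001). Arithmetic inside local polytopes was developed by Průša and Werner (2015).

## 6 Conclusions

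Truncated LP-SparseMAP approximates its Jacobian at a rate independent of the size of the graph. The rate is logarithmic, and no local method improves on it once ternary factors are allowed.

The guarantees concern perturbed scores, the Frobenius norm, and derivatives with respect to variable scores. They do not cover a worst-case backpropagated vector. They are also too slow to certify budgets as small as ten iterations, and Proposition 4 shows that a faster rate must use more about the model. Which tree and matching models admit one remains open.

# Supplementary Material

## A Patterns and affine pieces

**Counting patterns.** Let $p$ attain $h_f(u_f)$, with support $S_f$. For every $y\in\mathcal Y_f$,
$$-\theta_f(y)\ge h_f(m_y)\ge h_f(u_f)+\langle s_f,m_y-u_f\rangle.$$
The outer expressions have the same average under $p$, so equality holds on $S_f$. Hence, for $y,y'\in S_f$,
$$\langle s_f,m_y-m_{y'}\rangle=\theta_f(y')-\theta_f(y),\qquad (I-P_f)u_f=(I-P_f)m_y.$$
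The block of the pattern at $f$ is therefore determined by an affine basis of $S_f$. Such a basis has at most $d_f+1$ elements, giving at most $2^{d_f(d_f+1)}$ possibilities.

**Proof of (4).** At an exact state, both residuals vanish, so Lemma 1 gives $M^K\eta+c_K\to\mu(\eta)$. The powers $M^K$ converge to a projector $M^\infty$. Hence $c_K$ converges to a vector $c_\infty$ determined by the pattern, and $\mu(\eta)=M^\infty\eta+c_\infty$. Two Lipschitz maps have equal Jacobians almost everywhere on the set where they agree. This proves (4).

**Lemma 3.** *Partition the local polytope into finitely many relatively open convex sets on which $h(C\,\cdot)$ is affine. For almost every $\eta$, $J(\eta)$ projects onto the direction space of the set containing $\mu(\eta)$.*

*Proof.* When $\mu(\eta)$ lies in a given set, it minimizes $\frac12\|\mu-\eta\|^2$ plus a fixed affine function over the affine hull of that set. It thus agrees with an affine function of $\eta$ whose linear part is the stated projector. Conclude as above. $\square$

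## B Convergence of the two passes

### B.1 ADMM estimates

Put $z^t=(\sqrt\gamma\,\mu^t,\lambda^t/\sqrt\gamma)$. The iteration preserves $C^\top\lambda^t=0$. Consider two runs satisfying this condition, possibly with different scores and starting points, and let $\Delta$ denote differences between them.

Monotonicity of $\partial h$ gives $\langle\Delta s^t,\Delta u^t\rangle\ge0$. Substituting (3) and $u^t=C\mu^t-(\lambda^t-\lambda^{t-1})/\gamma$ yields
$$\|\Delta u^t\|^2+\langle\Delta z^t,\Delta z^t-\Delta z^{t-1}\rangle\le\langle\Delta\eta,\Delta\mu^t\rangle.\tag{5}$$
The inner product on the left equals
$$\tfrac12\big(\|\Delta z^t\|^2-\|\Delta z^{t-1}\|^2+\|\Delta z^t-\Delta z^{t-1}\|^2\big).$$

First compare with the stationary run $\mu^\star=\mu(\eta)$, $u^\star=C\mu^\star$, $\lambda^\star=(I-CC^\top)s^\star$. Let
$$\Phi=\|z^0-z^\star\|^2\le\gamma d+\|s^\star\|^2/\gamma.$$
Summing (5) gives
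$$\|z^T-z^\star\|^2+\sum_{t=1}^T\big(2\|u^t-u^\star\|^2+\|z^t-z^{t-1}\|^2\big)\le\Phi.\tag{6}$$

Next compare the run with itself shifted by one step. This shows that $\|z^t-z^{t-1}\|$ is nonincreasing. At step $T$, therefore,
$$\gamma r_p^2+r_d^2/\gamma=\|z^T-z^{T-1}\|^2\le\Phi/T.$$
By (5) for the stationary run and Cauchy–Schwarz,
$$\|\mu^T-\mu^\star\|^2\le\|u^T-u^\star\|^2\le\|z^T-z^\star\|\,\|z^T-z^{T-1}\|\le\Phi/\sqrt T.$$
Finally, (3) gives
$$\|s^T-s^\star\|\le\|u^T-u^\star\|+\|\lambda^T-\lambda^\star\|+r_d\le(1+2\sqrt\gamma)\sqrt\Phi.$$
For $K\le\sqrt T$, these estimates imply $\mathbb E\rho_K^2\le c_\gamma R^2d/K$. The first part of Proposition 2 now follows from Proposition 1.

*Proof of Corollary 3.1.* Compare runs with different scores and the same starting point. The inner products on the left of (5) then have a nonnegative sum. Thus
$$\|\Delta g_T\|^2\le\frac1T\sum_t\|\Delta u^t\|^2\le\langle\Delta\eta,\Delta g_T\rangle.$$
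By (6), $\|g_T-\mu^\star\|^2\le\Phi/(2T)$. Apply Proposition 3 with $\varepsilon^2=c_\gamma R^2/(\sigma^2T)$. If $\varepsilon>1$, use instead the trivial bound $\|\nabla g_T-J\|_F^2\le4d$. $\square$

### B.2 Long backward passes

This step uses the determinant argument of Lück (1994). Let the columns of $V$ be a basis chosen among the differences $y-y'$ for $y,y'\in S_f$, and let $E=\operatorname{diag}(1/\deg(i))_{i\in f}$. Factor $f$ contributes the rational block $EV(V^\top EV)^{-1}V^\top E$ to $M$.

On bounded graphs, only finitely many such blocks occur. Hence $q(I-M)$ is an integer matrix, for a positive integer $q$ depending only on the bounds on arity and degree. The product of its nonzero eigenvalues is a positive integer, since up to sign it is a coefficient of the characteristic polynomial. The nonzero eigenvalues $\beta\in(0,1]$ of $I-M$ thus satisfy
$$\sum_\beta\log(1/\beta)\le d\log q.$$

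Put $K_0=\min(K,\lfloor\sqrt T\rfloor)$. From $\log(1+K_0)\le\log(1/\beta)+K_0\beta$ we get
$$(1-\beta)^{2K_0}\log(1+K_0)\le\log(1/\beta)+1.$$
Therefore
$$\|M^K-M^{K_0}\|_F^2\le\sum_\beta(1-\beta)^{2K_0}\le\frac{d(1+\log q)}{\log(1+K_0)}.$$
Combine this with the first part of Proposition 2 at $K_0$. Since $\sigma\le1\le R$ and $\log(1+x/c)\ge\log(1+x)/c$ for $c\ge1$, the second part follows. $\square$

## C The reverse Poincaré inequality

Let $\tau^2=\varepsilon\sigma^2/2$. Write $\eta=Y+\tau Z$ and $\eta'=Y+\tau Z'$, where $Y\sim\mathcal N(\bar\eta,(\sigma^2-\tau^2)I)$ and the standard Gaussians $Z,Z'$ are all independent. Put
$$G=\nabla g(\eta),\qquad \bar G=\mathbb E[G\mid Y],\qquad \bar J=\mathbb E[J\mid Y].$$
Since $J$ is a projector,
$$V:=\mathbb E\|J-\bar J\|_F^2=\mathbb E\big[\operatorname{tr}\bar J-\|\bar J\|_F^2\big]=\tfrac12\mathbb E\|J(\eta)-J(\eta')\|_F^2.$$

**The Jacobian is stable under noise.** The difference between the affine pieces at $\eta$ and $\eta'$, evaluated at $\eta$, is
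$$\mu(\eta)-\mu(\eta')-J(\eta')(\eta-\eta').$$
By firm nonexpansiveness, both $\mu(\eta)-\mu(\eta')$ and $J(\eta')(\eta-\eta')$ lie in the ball whose diameter is the segment from $0$ to $\eta-\eta'$. The displayed vector therefore has norm at most $\|\eta-\eta'\|$, and $\mathbb E\|\eta-\eta'\|^2=2\tau^2d$. Lemma 2, applied with parameter $\sqrt2\,\tau$ to the differences of pieces, gives
$$2V\le\frac{d+4\log N}{\log(1+1/\varepsilon)}.\tag{7}$$

**The averaged Jacobians are close.** Gaussian integration by parts gives
$$\tau(\bar G-\bar J)=\mathbb E[(g(\eta)-\mu(\eta))Z^\top\mid Y].$$
The coordinates of $Z$ are orthonormal, so Bessel's inequality yields
$$\mathbb E\|\bar G-\bar J\|_F^2\le\mathbb E\|g-\mu\|^2/\tau^2\le2\varepsilon d.$$

**The Jacobian of $g$ cannot oscillate.** Firm nonexpansiveness gives $\|Gv\|^2\le\langle Gv,v\rangle$ for all $v$, and hence $\|G\|_F^2\le\operatorname{tr}G$. Consequently,
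$$\begin{aligned}
\mathbb E\|G-\bar J\|_F^2&\le\mathbb E\big[\operatorname{tr}\bar G-2\langle\bar G,\bar J\rangle+\|\bar J\|_F^2\big]\\
&=\mathbb E\langle\bar G-\bar J,I-2\bar J\rangle+V\le d\sqrt{2\varepsilon}+V,
\end{aligned}$$
where we used $\|I-2\bar J\|_F\le\sqrt d$. Thus $\mathbb E\|G-J\|_F^2\le4V+2d\sqrt{2\varepsilon}$. Proposition 3 follows from (7) and $\sqrt\varepsilon\log(1+1/\varepsilon)\le1$. $\square$

## D Lower bound for local methods

### D.1 Construction

With negations, XOR factors express $a=1$, $a=b$ and $a+b=c$. AtMostOne factors express $a\le b$ and $a+b\le c$. All variables range over $[0,1]$. A *halving link* creates $b=a/2$ using a private twin $b'$ and the constraints $b=b'$ and $b+b'=a$.

Let $k$ be the smallest power of two with $2^k\ge T^2$. Set
$$\kappa=k^{-2},\qquad b_j=4^{-j}\kappa/2,\qquad \ell=2^{-k-1}.$$
A *cell* has $\Theta(k)$ variables:

- a variable fixed to $1$, followed by halving links that produce the constants $1/2,1/4,\dots,b_{k-1}$;
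- variables $x\le1/2$ and $v\le1/2$, and a variable equal to $x+v$;
- a chain of halving links that produces $y_0=\kappa v$;
- for $j=1,\dots,k$, a variable $w_j$ with $w_j\le y_{j-1}$ and $w_j+y_{j-1}\le b_{j-1}$, and a halving link $y_j=w_j/2$.

The cell polytope $Q$ is parametrized by $x,v\in[0,\frac12]$ and
$$0\le w_j\le\min(y_{j-1},\,b_{j-1}-y_{j-1}).\tag{8}$$
It has no integral points, so this is an instance of the relaxed layer only.

Place $n=(4T)^2$ cells on a square torus, and join the $x$-variables of neighboring cells by equality factors. All cells then share one value of $x$. Degrees are at most six, and $d=\Theta(n\log T)$.

In each cell, let $\zeta$ be the score of $x$ and $\xi$ the score of $x+v$. The mean score of $w_j$ is $\bar c_j=k(2k-j)$. The mean of $\zeta$ is chosen in D.3. All other means are zero.

### D.2 The staircase

For fixed $x$, put $\tau=\xi-x$. The part of the cell's objective that depends on $(v,w)$ is
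$$\frac\alpha2v^2-(\psi+\tau)v+\sum_{j=1}^k\Big(\frac34w_j^2-c_jw_j\Big).$$
Here $\alpha=2+2\sum_{l=1}^{2\log_2k}4^{-l}\in[2,8/3)$. The coefficient $\psi$ collects the scores of $v$ and its halving chain, and is centered with variance at most $5/3$. The coefficient $c_j$ collects those of $w_j$, $y_j$ and its twin, and has mean $\bar c_j$ and variance $3/2$.

Minimizing over $w$ leaves $\varphi(v)-\tau v$. The function $\varphi$ is $2$-strongly convex and does not depend on $x$, $\xi$ or $\zeta$. The minimizer $v(\tau)\in[0,\frac12]$ is therefore nondecreasing and $1$-Lipschitz.

Call the cell *regular* if $|\psi|<3$ and $|c_j-\bar c_j|<k/4$ for all $j$. By Chebyshev's inequality, this has probability at least $1-5/27-24/k\ge1/2$ for large $T$. Assume regularity for the rest of this subsection.

**All upper bounds in (8) are tight.** Let $V_j(y)$ be the least cost of levels $j,\dots,k$ given $y_{j-1}=y$, with $V_{k+1}=0$ and $c_{k+1}=0$. Suppose that $V_{j+1}$ is $2c_{j+1}$-Lipschitz. On $[0,b_{j-1}/2]$, the function
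$$w\mapsto\tfrac34w^2-c_jw+V_{j+1}(w/2)$$
has slopes in $[-c_j-c_{j+1},\,1-c_j+c_{j+1}]\subset[-2c_j,0)$. So the largest feasible $w_j$ is optimal, and $V_j$ is $2c_j$-Lipschitz. Backward induction proves the claim.

Since $\varphi(v)=\frac\alpha2v^2-\psi v+V_1(\kappa v)$ and $c_1<2k^2$, all slopes of $\varphi$ lie in $[-9,9]$.

**The steps.** With $\Lambda(t)=2\min(t,1-t)$, tightness gives $w_j=2b_j\Lambda^{j}(2v)$, where $\Lambda^j$ is the $j$-fold iterate. This function of $v$ has slopes $\pm2^{1-j}\kappa$ and breakpoints at multiples of $2^{-j-1}$. All variables of the cell are thus affine in $v$ between consecutive multiples of $\ell$.

Let $v^\circ$ be one of the $2^{k-1}$ odd multiples of $\ell$ in $(0,\frac12)$. Among the $w_j$, only $w_k$ has a breakpoint at $v^\circ$, where its slope drops by $8\kappa\ell$. Hence $\varphi'$ jumps up by
$$8\kappa\ell\,(c_k-\tfrac32w_k)\ge2\ell.$$
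On $(v^\circ-\ell,v^\circ)$, the derivative $\varphi'$ increases continuously by at least $2\ell$. Let $t^\circ$ be the left derivative of $\varphi$ at $v^\circ$. At the solution of the full layer, we distinguish two cases.

- **Flat.** If $\tau\in(t^\circ,t^\circ+2\ell)$, then $v=v^\circ$. This persists under small changes of all scores, because $\tau$ and the one-sided derivatives vary continuously. Hence $J_{vv}=0$.
- **Sloped.** If $\tau\in(t^\circ-2\ell,t^\circ)$, then $v\in(v^\circ-\ell,v^\circ)$. Varying $v$ with $x$ fixed and (8) tight gives a direction $e$ that is feasible with both signs. It has $e_v=1$ and $\|e\|^2\le\alpha+2\kappa^2<3$. Lemma 3, applied to the faces of the local polytope, gives $Je=e$ almost surely. Hence $J_{vv}\ge e_v^2/\|e\|^2>1/3$.

### D.3 Dependence on distant scores

Index the cells by $i$. After minimizing over everything except $x$, the derivative of the objective is $\Gamma(x)-\sum_i\zeta_i$, where
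$$\Gamma(x)=\sum_i\big(2x+v_i(\xi_i-x)-\xi_i\big).$$
The function $\Gamma$ has slopes in $[n,2n]$ and does not depend on the $\zeta_i$. The optimal $x$ is $\Gamma^{-1}(\sum_i\zeta_i)$, clipped to $[0,\frac12]$.

Give each $\zeta_i$ the mean $\mathbb E\Gamma(1/4)/n\in[\frac12,1]$. Then $\Gamma(1/4)-\sum_i\zeta_i$ is centered with variance $O(n)$. So $x\in[\frac18,\frac38]$ with probability $1-O(1/n)$.

Fix one cell. When it is regular, let $U$ be the union of its intervals $(t^\circ,t^\circ+\ell/2)$. These intervals are disjoint, lie in $[-9,9]$, and have total length $1/8$. Consider the event
$$\mathcal E=\{\text{the cell is regular},\ \tau\in U,\ x\in[\tfrac18,\tfrac38]\}.$$

Condition on all scores except this cell's $\xi$. This determines regularity and $U$. The map $\xi\mapsto\tau=\xi-x$ is onto and $2$-Lipschitz, and moves points by at most $1/2$. The preimage of $U$ therefore has length at least $1/16$ and lies in $[-10,10]$, where the standard normal density is bounded below. For large $T$, it follows that $\Pr(\mathcal E)\ge c_0$ for an absolute constant $c_0>0$.

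At least $n/2$ cells lie at torus distance greater than $T$ from the fixed cell. Form $\eta'$ by raising their scores $\zeta_i$ equally, by a total of $n\ell$. Then
$$\|\eta'-\eta\|^2\le2n\ell^2=O(T^{-2}),$$
so the laws of $\eta$ and $\eta'$ differ by $o(1)$ in total variation.

On $\mathcal E$, this change raises $x$ by an amount in $[\ell/2,\ell]$. It moves $\tau$ from $(t^\circ,t^\circ+\ell/2)$ into $(t^\circ-\ell,t^\circ)$. Thus $J_{vv}(\eta)=0$ and $J_{vv}(\eta')>1/3$.

A $T$-local estimator, run with the same internal randomness, returns the same $\hat J_{vv}$ on both inputs. On $\mathcal E$, it errs by at least $1/6$ on one of them. Therefore
$$\Pr\big(|\hat J_{vv}-J_{vv}|\ge1/6\big)\ge c_0/2-o(1).$$
Summing over the cells gives $\mathbb E\|\hat J-J\|_F^2=\Omega(n)=\Omega(d/\log T)$.

### D.4 Dual size

It remains to exhibit a small multiplier. We ignore the degree scaling in $C$, which changes norms by at most a constant factor.

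**Within a cell.** For a vector $z$ indexed by the cell's variables, let $\beta(z)$ be the square root of the sum of its squared distances to the cell's factor polytopes. Each constraint holds at $z$ up to $O(\beta)$.

Repair $z$ in the order of the construction. Set the constants exactly, clip $x$ and $v$ to $[0,\frac12]$, recompute sums and links, and clip each $w_j$ to its interval (8). Each halving link halves the incoming error and adds $O(\beta)$. The error in $w_j$ is at most the error in $y_{j-1}$ plus $O(\beta)$. Every coordinate therefore moves by $O(\beta)$, and
$$\operatorname{dist}(z,Q)\le A\sqrt k\,\beta(z)$$
for an absolute constant $A$.

If $\nu$ is normal to $Q$ at $z^\star$, it follows that $\langle\nu,z-z^\star\rangle\le A\sqrt k\,\|\nu\|\,\beta(z)$ for all $z$. So $\nu$ is a subgradient of the right-hand side at $z^\star$. By the chain rule for the distance function, $\nu$ is a sum of normals $s_f$ to the factor polytopes, with
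$$\sum_f\|s_f\|^2\le A^2k\|\nu\|^2.\tag{9}$$

**Between cells.** Let
$$F_i=(\zeta_i-x)+(\xi_i-x-v_i)$$
be the force that cell $i$ exerts on $x$. Let $\bar F$ be the average force and $\pi_i=F_i-\bar F$. Define $\nu_i$ as the restriction of $\eta-\mu(\eta)$ to cell $i$, with $\pi_i$ subtracted from its $x$-coordinate.

Then $\nu_i$ is normal to $Q$. Indeed, any feasible displacement within $Q$ is a sum of one with $x$ fixed and one that changes $x$ to $x'$ with $(v,w)$ fixed. The first has nonpositive inner product with $\nu_i$, by optimality within the cell. The second has inner product $\bar F(x'-x)\le0$, by optimality of the shared $x$.

We have $\mathbb E\pi_i^2=O(1)$ and $\mathbb E\|\nu_i\|^2=O(k^5)$. By (9), the multipliers within cells have total expected squared norm $O(nk^6)$.

The remaining vector $\pi$ sums to zero. Route it as an electrical flow on the torus; the flow on an edge is a valid multiplier for its equality factor. The squared norm of this flow is $\pi^\top L^+\pi$, where $L$ is the torus Laplacian.

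The optimization problem is invariant under permutations of the cells, so $\pi$ is exchangeable. Hence
$$\mathbb E\pi\pi^\top=\frac{n}{n-1}\,\mathbb E\pi_1^2\,\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big).$$
The eigenvalue of $L$ at frequency $(a,b)$, with $|a|,|b|\le2T$, is $\Theta((a^2+b^2)/n)$. Therefore
$$\mathbb E\,\pi^\top L^+\pi=O(\operatorname{tr}L^+)=O(n\log T).$$
Dividing both contributions by $d=\Theta(nk)$ gives $R^2=O(k^5)$. This completes the proof of Proposition 4. $\square$

## E Specialized backward pass for pairwise factors

Consider the affine forms $\mu_i$ and $\mu_i-1$ for each variable, and $\mu_i-\mu_j$ and $\mu_i+\mu_j-1$ for each adjacent pair. There are $O(d)$ of them. On each region defined by fixing their signs, $h(C\,\cdot)$ is affine or identically infinite.

For a set $\mathcal I$ of forms, let $\Pi_{\mathcal I}$ project onto the common kernel of their gradients. By Lemma 3, $J=\Pi_{\mathcal I^\star}$ almost surely, where $\mathcal I^\star$ contains the forms that vanish at $\mu(\eta)$.

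The two-variable forms in $\mathcal I$ define a graph, and $\Pi_{\mathcal I}$ is block diagonal over its connected components. Each block is either zero or the projector onto a vector with entries $\pm1$.

**The estimator.** Fix a threshold $\beta>0$ and an integer $b\ge1$. Let $\hat{\mathcal I}$ contain the forms $\phi$ with $|\phi(g_T)|\le\beta$. Obtain $\hat J$ from $\Pi_{\hat{\mathcal I}}$ by zeroing all blocks of size greater than $b$. This estimator is $(T+b)$-local, and
$$\|\hat J-\Pi_{\hat{\mathcal I}}\|_F^2\le d/b.$$

**Forward errors.** Call a form *unreliable* if $|\phi(g_T)-\phi(\mu)|>\beta$. By Corollary 3.1 and the degree bound, the expected number of unreliable forms is $O(dR^2/(T\beta^2))$.

Let $\mathcal I'$ be the union of $\mathcal I^\star$ and the reliable forms in $\hat{\mathcal I}$. It differs from $\hat{\mathcal I}$ only in unreliable forms. Adding a form lowers the rank of the projector by at most one. Comparing both projectors with $\Pi_{\hat{\mathcal I}\cup\mathcal I'}$ therefore gives
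$$\mathbb E\|\Pi_{\hat{\mathcal I}}-\Pi_{\mathcal I'}\|_F^2=O\big(dR^2/(T\beta^2)\big).$$

**Near ties.** Since $\mathcal I^\star\subseteq\mathcal I'$,
$$\|J-\Pi_{\mathcal I'}\|_F^2=\operatorname{rank}J-\operatorname{rank}\Pi_{\mathcal I'}.$$
This is at most the number of nonzero blocks of $J$ whose unit vector $w$ has $\langle w,\nabla\phi\rangle\ne0$ for some $\phi\in\mathcal I'$. At most $d/b$ blocks have size greater than $b$. For the others, a nonzero inner product has square at least $1/b$. Every $\phi\in\mathcal I'$ satisfies $|\phi(\mu)|\le2\beta$, so
$$\|J-\Pi_{\mathcal I'}\|_F^2\le\frac db+b\sum_\phi\|J\nabla\phi\|^2\,\mathbf 1\{|\phi(\mu)|\le2\beta\}.$$

Fix $\phi$ and put $a=\nabla\phi$. Along almost every line in direction $a/\|a\|$, the function $\phi(\mu(\eta))$ is Lipschitz and nondecreasing, with derivative $\|Ja\|^2/\|a\|$. The corresponding term of the sum thus integrates along the line to at most $4\beta\|a\|$. The conditional density on the line is at most $1/(\sigma\sqrt{2\pi})$, so the term has expectation $O(\beta/\sigma)$.

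Combining the three errors,
$$\frac1d\,\mathbb E\|\hat J-J\|_F^2=O\Big(\frac1b+\frac{b\beta}\sigma+\frac{R^2}{T\beta^2}\Big).$$
If $T\sigma^2<R^2$, Proposition 5 is trivial. Otherwise, take $b=\lceil(T\sigma^2/R^2)^{1/5}\rceil\le T$ and $\beta=\sigma/b^2$. $\square$
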